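# A Short Stability Proof for Leader-Follower Formation and Tracking Control of Underactuated Surface Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This Note gives a short proof that the controller of Wang and Loría achieves uniform global asymptotic stability for a tree of underactuated surface vessels, when the reference has bounded inputs and a persistently exciting yaw rate. In suitable coordinates, the position and sway errors of each follower obey a linear equation with an additive input. In the absence of that input, a weighted sum of three squares is nonincreasing, whatever the yaw rate. No small-gain theorem, cascade theorem, or time-varying Lyapunov function is then needed. The argument removes the original smallness assumption on the reference yaw rate and gives the exact admissible range of the surge position gain. As in the original proof, the surge damping gain must exceed a threshold that depends on the heading gain. An example shows that this dependence cannot be avoided.

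**Index Terms.** Underactuated vessels, formation tracking, persistency of excitation, uniform stability.

## I. Introduction

A vessel driven by a surge force and a yaw torque has no direct authority over its lateral motion. It must correct a lateral error by turning, which is why many tracking results assume a persistently exciting reference yaw rate.

Global tracking controllers for a single vessel have been obtained by Lyapunov's direct method [1], by cascade arguments [2], [3], and through changes of coordinates [4]. More recent designs address set-point stabilization [5] and docking to a moving leader [6].

For formations, Wang and Loría [7] combine a linear surge law, a saturated heading law, and a PD+ velocity loop [8]. Their main results [7, Props. 3 and 4] assert uniform global asymptotic stability (UGAS) for one vessel and for a formation. The proof builds a time-varying strict Lyapunov function, estimates two $\mathcal L_2$-gains, applies the small-gain theorem, and then applies the cascade theorem of [9] at several nested levels. The small-gain step requires

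$$
\max\{|\omega_d|_\infty,|\dot\omega_d|_\infty\}^3\le \frac{d_{22}}{m_{11}}\,\frac{\mu^2}{4\mu T+T^2},\tag{1}
$$

in the notation of Section II. We know of no other proof for this controller.

In this Note we prove UGAS for the same controller, without (1), using two observations. First, after a multiple of the sway error is added to the lateral error, the coupling treated by small gain in [7] cancels in an energy identity. Second, when the equations are written with the follower's actual yaw rate and sway velocity, all the remaining terms form an additive input that can be estimated beforehand. The only tools are the Arzelà–Ascoli theorem and basic facts on differential equations.

One point of the statement needs care. In [7, Prop. 3], and in the proofs of [7], the threshold for the surge damping gain is chosen after the heading gain. The wording of [7, Prop. 4] names the threshold first. We prove the result in the former order, and we show that it is false in the latter.

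The ingredients have precedents. The shifted lateral coordinate is known from vessel stabilization [10], and it is the lateral offset of the zero-sideslip point of [5]. Ma [4] uses it for tracking; he also retains the actual yaw rate and cancels a position–sway coupling with a weighted sum of squares. Lefeber, Pettersen, and Nijmeijer [2] combine a nonincreasing quadratic form with persistency of excitation for a different controller. Stability of persistently excited skew-symmetric systems is classical [11], and our compactness argument is an elementary case of the method of limiting equations [12]. Our contribution is to find this structure in the closed loop of [7] and to base the whole proof on it.

Section II states the problem and proves the results. Section III discusses the gain conditions through examples, and Section IV concludes.

## II. Problem Formulation and Main Results

We begin with one follower behind a leader whose velocity converges to the reference velocity. The formation result is obtained by repeating this case along the tree.

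### A. Trajectory Tracking Control

Each vessel has configuration $q=[x\ y\ \theta]^\top\in\mathbb R^3$, body-frame velocity $v=[v_x\ v_y\ \omega]^\top$, and input $\tau\in\mathbb R^2$. It obeys

$$
\dot q=J(q)v,\qquad M\dot v+C(v)v+Dv=G\tau, \tag{2}
$$

where $M=\operatorname{diag}\{m_{11},m_{22},m_{33}\}>0$, $D=\operatorname{diag}\{d_{11},d_{22},d_{33}\}>0$, and

$$
J=\begin{bmatrix}\cos\theta&-\sin\theta&0\\ \sin\theta&\cos\theta&0\\0&0&1\end{bmatrix},\quad
C=\begin{bmatrix}0&0&-m_{22}v_y\\0&0&m_{11}v_x\\ m_{22}v_y&-m_{11}v_x&0\end{bmatrix},\quad
G=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix}.
$$

**Standing assumption.** The reference $(q_d,v_d)$ solves (2) on $[0,\infty)$ with a bounded input $\tau_d$, and there are $\mu,T>0$ such that

$$
\int_t^{t+T}\omega_d(s)^2\,ds\ge\mu\qquad\forall\, t\ge0. \tag{3}
$$

Since $C$ is skew-symmetric, $\frac{d}{dt}\frac12v_d^\top Mv_d=-v_d^\top Dv_d+v_d^\top G\tau_d$. Hence $v_d$ is bounded and, by (2), so is $\dot v_d$. We fix $\bar\omega_d\ge|\omega_d|_\infty$.

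Let the leader $(q_\ell,v_\ell)$ be a solution of (2), and let $(d_x,d_y)$ be a constant desired displacement. The error

$$
e=[e_x\ e_y\ e_\theta]^\top:=J(q)^\top\big(q-q_\ell-[d_x\ d_y\ 0]^\top\big)
$$

satisfies

$$
\begin{aligned}
\dot e_x&=\omega e_y+v_x-v_{x\ell}\cos e_\theta-v_{y\ell}\sin e_\theta,\\
\dot e_y&=-\omega e_x+v_y+v_{x\ell}\sin e_\theta-v_{y\ell}\cos e_\theta,\\
\dot e_\theta&=\omega-\omega_\ell .
\end{aligned}\tag{4}
$$

#### 1) Control laws

With $v^*=[v_x^*\ v_y^*\ \omega^*]^\top$, $\tilde v:=v-v^*$, and $K_d=\operatorname{diag}\{k_{dx},0,k_{d\omega}\}$, the controller of [7] is

$$
\begin{aligned}
&v_x^*=v_{x\ell}-k_xe_x,\qquad \omega^*=\omega_\ell-k_\theta\tanh e_\theta,\\
&m_{22}\dot v_y^*=-m_{11}v_x^*\omega^*-d_{22}v_y^*,\\
&\tau=G^\top\big(M\dot v^*+C(v)v^*+Dv^*-K_d\tilde v\big).
\end{aligned}\tag{5}
$$

We allow any initial value of $v_y^*$. Throughout, $k_x,k_\theta>0$ and $k_{dx},k_{d\omega}\ge0$. Our gain conditions are

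$$
k_x<\frac{d_{22}}{m_{11}},\qquad 4d_{22}(d_{11}+k_{dx})>m_{11}^2(\bar\omega_d+k_\theta)^2. \tag{6}
$$

As in [7], the error state is $\zeta:=(e,\bar v_y,\tilde v)$, where $\bar v_y:=v_y^*-v_{y\ell}$. By definition,

$$
v-v_\ell=\tilde v+[-k_xe_x\quad \bar v_y\quad -k_\theta\tanh e_\theta]^\top. \tag{7}
$$

#### 2) Velocity error

Insert $\tau$ in the surge and yaw rows of (2), and subtract the equation of $v_y^*$ from the sway row. Since $v_x\omega-v_x^*\omega^*=v_x\tilde\omega+\tilde v_x\omega^*$, this gives

$$
M\dot{\tilde v}+C(v)\tilde v+(D+K_d)\tilde v+[0\quad m_{11}\omega^*\tilde v_x\quad 0]^\top=0. \tag{8}
$$

#### 3) Position and sway errors

Define

$$
a:=\frac{d_{22}}{m_{22}},\qquad \kappa:=\frac{m_{11}k_x}{d_{22}},\qquad
w:=\frac{v_y-v_{y\ell}}{a}=\frac{\bar v_y+\tilde v_y}{a},\qquad z:=e_y+w.
$$

Subtracting the sway equations of the two vessels gives $\dot w=-aw-\frac{m_{11}}{d_{22}}(v_x\omega-v_{x\ell}\omega_\ell)$. Substitute $v_x=v_{x\ell}-k_xe_x+\tilde v_x$ here and in (4) to obtain

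$$
\dot e_x=-k_xe_x+\omega e_y+p_1,\qquad
\dot e_y=-\omega e_x+aw+p_2,\qquad
\dot w=\kappa\omega e_x-aw+p_3,
$$

where

$$
\begin{aligned}
p_1&=\tilde v_x+v_{x\ell}(1-\cos e_\theta)-v_{y\ell}\sin e_\theta,\\
p_2&=v_{x\ell}\sin e_\theta+v_{y\ell}(1-\cos e_\theta),\\
p_3&=-\tfrac{m_{11}}{d_{22}}\big[\omega\tilde v_x+v_{x\ell}(\omega-\omega_\ell)\big].
\end{aligned}\tag{9}
$$

Thus $X:=[e_x\ z\ w]^\top$ satisfies, without approximation,

$$
\dot X=A(\omega)X+p,\qquad
A(\omega):=\begin{bmatrix}-k_x&\omega&-\omega\\-(1-\kappa)\omega&0&0\\ \kappa\omega&0&-a\end{bmatrix},\qquad
p:=\begin{bmatrix}p_1\\p_2+p_3\\p_3\end{bmatrix}. \tag{10}
$$

For $\kappa\ne1$, let

$$
E(X):=e_x^2+\frac{z^2}{1-\kappa}+\frac{w^2}{\kappa}.
$$

Along $\dot X=A(\omega(t))X$, all terms of $\dot E$ containing $\omega$ cancel:

$$
\dot E=-2k_xe_x^2-\frac{2a}{\kappa}w^2. \tag{11}
$$

The first condition in (6) says that $0<\kappa<1$. In that case $\|X\|:=\sqrt{E(X)}$ is a norm, and it is nonincreasing along the unforced equation for every yaw rate. Near the reference yaw rate, it contracts.

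**Proposition 1 (Contraction over one window).** *Let $0<\kappa<1$. There is $\varepsilon\in(0,1)$ such that, for every $s\ge0$ and every continuous $\omega$ with $|\omega-\omega_d|\le\varepsilon$ on $[s,s+T]$, all solutions of $\dot X=A(\omega(t))X$ satisfy*

$$
\|X(s+T)\|\le(1-\varepsilon)\|X(s)\|.
$$

*Proof.* Suppose not. After shifting time, we find for each $j\ge2$ a number $s_j\ge0$, a continuous $\omega_j$ with $|\omega_j-\omega_d(s_j+\cdot)|\le1/j$ on $[0,T]$, and a solution of $\dot X_j=A(\omega_j)X_j$ with $\|X_j(0)\|=1$ and $\|X_j(T)\|>1-1/j$.

Both $\omega_d$ and $\dot\omega_d$ are bounded. By Arzelà–Ascoli, along a subsequence the shifts $\omega_d(s_j+\cdot)$, and hence the $\omega_j$, converge uniformly to some $\omega_\infty$. By (3), $\int_0^T\omega_\infty^2\ge\mu$. We may also assume that $X_j(0)$ converges. By continuous dependence, $X_j$ converges to a solution of $\dot X=A(\omega_\infty)X$ with $\|X(T)\|\ge\|X(0)\|=1$.

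Now (11) forces $e_x\equiv w\equiv0$ and $z^2\equiv1-\kappa>0$ on $[0,T]$. The first row of the equation becomes $\omega_\infty z\equiv0$. Hence $\omega_\infty\equiv0$, a contradiction. ∎

We can now estimate the full error.

**Proposition 2 (Trajectory tracking).** *Consider (2) in closed loop with (5), under the standing assumption and (6). For all $R,\sigma>0$ there are $c,\lambda>0$ with the following property. If $t_0\ge0$, $0\le\delta\le R$, and*

$$
|\zeta(t_0)|\le\delta,\qquad |v_\ell(t)-v_d(t)|\le\delta e^{-\sigma(t-t_0)}\quad\forall\,t\ge t_0,
$$

*then the solution exists on $[t_0,\infty)$ and*

$$
|\zeta(t)|+|v(t)-v_d(t)|\le c\,\delta\, e^{-\lambda(t-t_0)}\qquad\forall\,t\ge t_0. \tag{12}
$$

*Proof.* By (4), (7), (8), and (10), $\zeta$ solves a differential equation that is continuous in $t$ and smooth in $\zeta$. We work on its maximal interval of existence. Constants are positive and may change from line to line. They depend only on $R$, $\sigma$, the model, the gains, and the reference.

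Say that a signal *decays* if its norm is at most $c\delta e^{-\lambda(t-t_0)}$ for some constants $c,\lambda$. Decay is preserved by sums and by multiplication with a signal bounded by a constant. The variation-of-constants formula also gives the following fact.

> (F) Let $\dot Y=L(t)Y+f$, where the transition matrix of $L$ has norm at most $ce^{-\lambda(t-s)}$ for $t\ge s\ge t_0$. If $|Y(t_0)|\le c\delta$ and $f$ decays, then $Y$ decays.

**Step 1: velocity.** Let $V:=\frac12\tilde v^\top M\tilde v$. By (8) and the skew-symmetry of $C$,

$$
\dot V=-\tilde v^\top(D+K_d)\tilde v-m_{11}\omega^*\tilde v_x\tilde v_y,
\qquad\text{where}\quad |\omega^*|\le\bar\omega_d+k_\theta+Re^{-\sigma(t-t_0)}.
$$

The second condition in (6) makes $\tilde v^\top(D+K_d)\tilde v-m_{11}(\bar\omega_d+k_\theta)|\tilde v_x\tilde v_y|$ positive definite. Therefore

$$
\dot V\le\big(-2\lambda+ce^{-\sigma(t-t_0)}\big)V.
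$$

Integration gives $V(t)\le e^{c/\sigma}e^{-2\lambda(t-t_0)}V(t_0)$, so $\tilde v$ decays.

**Step 2: heading.** By (4) and (7),

$$
\dot e_\theta=-k_\theta h(t)e_\theta+\tilde\omega,\qquad h:=\frac{\tanh e_\theta}{e_\theta}>0,
$$

with $h=1$ where $e_\theta=0$. Since $h>0$, we have $|e_\theta(t)|\le\delta+\int_{t_0}^t|\tilde\omega|\le B$ for a constant $B$. Then $h\ge\tanh(B)/B$, so $e_\theta$ decays by (F).

By (7), $\omega-\omega_\ell$ decays, and hence so does $\omega-\omega_d$. In particular, $\omega$ is bounded by a constant, as is $v_\ell$. It follows from (9) that $p$ decays.

**Step 3: position and sway.** Take $\varepsilon$ from Proposition 1. By Step 2, there is a constant $T_0$ such that $|\omega-\omega_d|\le\varepsilon$ from time $t_0+T_0$ on. Any interval $[s,t]$ with $s\ge t_0$ contains at least $(t-s-T_0)/T-1$ consecutive windows of length $T$ that lie after this time. Apply Proposition 1 on these windows and (11) on the rest of the interval. The transition matrix $\Phi$ of $A(\omega(\cdot))$ then satisfies

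$$
\|\Phi(t,s)\|\le(1-\varepsilon)^{(t-s-T_0)/T-1}.
$$

Since $X$ is a linear function of $\zeta$, we have $|X(t_0)|\le c\delta$. So $X$ decays, by (10) and (F).

Consequently, $e_y=z-w$ and $\bar v_y=aw-\tilde v_y$ decay. Thus $\zeta$ decays and, by (7), so does $v-v_d$. The bound on $\zeta$ excludes a finite escape time. ∎

*Remark 1.* The subsystems are not decoupled, since (8) depends on the position error through $C(v)$. That term drops out of $\dot V$, which is why the three estimates can be made one after another.

### B. Formation Tracking Control

Consider $n$ vessels of the form (2), and regard the reference as vessel $0$. Vessel $i$ follows one leader $\ell(i)\in\{0,\dots,i-1\}$. Every directed spanning tree rooted at the reference can be numbered in this way, and a chain corresponds to $\ell(i)=i-1$.

Vessel $i$ applies (5) relative to its leader, with its own displacement and its own gains $k_{xi},k_{\theta i}>0$ and $k_{dxi},k_{d\omega i}\ge0$. Let $\zeta_i$ be its error state, and let $Z:=(\zeta_1,\dots,\zeta_n)$. Up to the order of its entries, $Z$ is the closed-loop state of [7, Prop. 4].

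**Proposition 3 (Formation tracking).** *Suppose that $\tau_d$ is bounded, that $\omega_d$ satisfies (3), and that the gains of every vessel satisfy (6). Then all closed-loop solutions are forward complete, and for every $r>0$ there are $c_r,\lambda_r>0$ such that*

$$
|Z(t)|\le c_r|Z(t_0)|\,e^{-\lambda_r(t-t_0)}\qquad\text{whenever } t\ge t_0\ge0,\ \ |Z(t_0)|\le r. \tag{13}
$$

*In particular, the origin $Z=0$ is UGAS.*

*Proof.* Fix $r$, let $\rho:=|Z(t_0)|\le r$, and set $\zeta_0:=0$. We show by induction on $i$ that the motion of vessel $i$ exists on $[t_0,\infty)$ and satisfies

$$
|\zeta_i(t)|+|v_i(t)-v_d(t)|\le c_i\,\rho\, e^{-\lambda_i(t-t_0)},
$$

with $c_i\ge1$ and $\lambda_i>0$ independent of $t_0$ and of the initial state in the ball.

For $i=0$, the left side vanishes. For $i\ge1$, apply Proposition 2 with $\delta=c_{\ell(i)}\rho$, $R=c_{\ell(i)}r$, and $\sigma=\lambda_{\ell(i)}$.

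Summing over $i$ gives (13). This estimate yields uniform stability, uniform global boundedness, and uniform global attractivity, which together constitute UGAS. ∎

*Remark 2.* To recover [7, Prop. 4], take any $\bar k_x\in(0,d_{22}/m_{11})$ and

$$
\bar k_{dx}=\frac{m_{11}^2\,(\bar\omega_d+\max_ik_{\theta i})^2}{4d_{22}}.
$$

Then (6) holds for all $k_{xi}\in(0,\bar k_x]$ and $k_{dxi}\ge\bar k_{dx}$. This damping threshold is half of the one used in [7]. The case $n=1$ gives [7, Prop. 3]. Condition (1) is not needed in either case.

## III. Examples and Sharpness

This section is not used in the proofs above.

### A. The Position Gain

The condition $k_x<d_{22}/m_{11}$ is necessary for every reference. Let $v_\ell=v_d$, and start with $e_y\ne0$ and all other entries of $\zeta$ equal to zero. Then $\tilde v$ and $e_\theta$ remain zero, so $p\equiv0$ in (10).

If $\kappa=1$, then $z$ is a nonzero constant. If $\kappa>1$, identity (11) still holds and gives $E(X(t))\le E(X(t_0))<0$. In neither case does $X$ tend to zero. The same argument applies to any vessel of a formation whose predecessors start with zero error.

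For the laboratory vessel of [7], $m_{11}=1.012$, $d_{11}=3.436$, and $d_{22}=18.99$. The upper limit for $k_x$ is therefore about $18.76$, whereas the simulations there use $k_x=0.2$. For this vessel, the second condition in (6) holds even with $k_{dx}=0$, provided that $\bar\omega_d+k_\theta\le15.9$.

### B. The Damping Threshold Must Depend on the Heading Gain

Take $n=1$, $M=I$, $D=6I$, and $k_{d\omega}=0$. The constant input $\tau_d=[37\ \ 6]^\top$ sustains the reference velocity $v_d\equiv[6\ \ {-1}\ \ 1]^\top$. Both (1) and (3) hold with $\mu=T=1$.

Given any $k_x\in(0,1]$ and any $k_{dx}\ge0$, we construct $k_\theta>0$ for which the error system has a nonzero equilibrium. Since $(6-k_x)^2>24k_x$, the equation

$$
k_x\eta^2+(6-k_x)\eta+6=0
$$

has a root $\eta<0$. Set $\Omega:=6(6+k_{dx})(1+\eta^{-2})$ and $k_\theta:=\Omega/\tanh(2\pi)$. Consider the state

$$
e=[1-\eta\quad 6(1-\eta)\quad {-2\pi}]^\top,\qquad v=[6\eta\quad {-\eta}\quad 1]^\top,\qquad v_y^*=\frac{1+\Omega}{\eta}.
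$$

The right side of (4) vanishes there. Moreover, $v_x^*=6-k_x(1-\eta)=-6/\eta$ and $\omega^*=1+\Omega$, so $\dot v_y^*=0$ and

$$
\tilde v=\big[\,6(\eta+\eta^{-1})\quad -\eta-(1+\Omega)\eta^{-1}\quad -\Omega\,\big]^\top.
$$

The three rows of (8) give

$$
\begin{aligned}
-\dot{\tilde v}_x&=-\eta\Omega+6(6+k_{dx})(\eta+\eta^{-1})=0,\\
-\dot{\tilde v}_y&=-6\eta\Omega-6\eta-6(1+\Omega)\eta^{-1}+6(1+\Omega)(\eta+\eta^{-1})=0,\\
-\dot{\tilde\omega}&=-6(\eta^2+1)+6(\eta^2+1+\Omega)-6\Omega=0.
\end{aligned}
$$

This is an equilibrium with nonzero position error. Hence no pair $(\bar k_x,\bar k_{dx})$ works for all $k_\theta>0$, even under (1). The threshold in [7, Prop. 4] must be allowed to depend on the heading gains, as it does in [7, Prop. 3] and in Remark 2.

## IV. Conclusion

For references with bounded inputs and a persistently exciting yaw rate, the controller of [7] makes the formation error UGAS under the explicit gain conditions (6). The proof rests on the identity (11), one compactness argument, and successive estimates of the velocity, heading, and position errors. The bound on the position gain is exact. The damping condition is only shown to be sufficient, and the compactness argument gives no numerical convergence rate. Finding the least admissible damping, and the dependence of the rate on the depth of the tree, are natural next questions.
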